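# Beyond Known Keys: Exact Recovery and Sample Complexity of Blind Reshuffled Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reshuffled tensor decomposition splits a tensor into $N$ matrices of size $n\times n$ and rank $r$, each with its entries relocated by its own permutation. Its recovery theory requires these permutations to be given, and whether they can be learned was left open. We answer this question for $n$ above $\tau^2r$ by logarithmic factors, where $\tau=N+\sigma^2$ and $\sigma\ge0$ is the noise level. One generic noiseless tensor determines all permutations and all components. For random components, a polynomial-time algorithm recovers the permutations exactly from $O(\tau^4r^2\log n)$ tensors, and low-degree polynomials fail slightly below this number. With unlimited computation, $O(\tau\log n)$ tensors locate 99% of the entries of every component, whatever the rank, and this is optimal up to a logarithm.

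## 1 Introduction

A tensor decomposition can be interpreted only if its components are the ones that generated the data. Li et al. (2020) studied this exact-recovery property for a convex model in which each component is a low-rank matrix whose entries have been *reshuffled* into the tensor. They proved exact recovery under an incoherence condition and, under further assumptions, stated the size requirement $n>(3N-2)^2r$. They also used the reshufflings as secret keys for image steganography.

Their theory, however, starts after the keys have been supplied. Li et al. point out that suitable keys may be hard to find, and they close by proposing to learn them from training data. This leaves a basic question: *can the reshufflings themselves be recovered from the mixtures, and from how many?*

We give three answers. In exact arithmetic, one generic tensor suffices (Theorem 2). For components with random sign factors, the statistical sample complexity is $\tau$ up to a logarithm (Theorem 3). An efficient algorithm succeeds with about $\tau^4r^2$ samples (Theorem 1), and this matches a lower bound for low-degree polynomials at every noise level (Theorem 4). The positive results hold for all keys whose rows and columns overlap little, which includes random keys.

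### Related Works

Recovery theory for the latent model (Tomioka and Suzuki 2013) and for convex demixing (McCoy and Tropp 2013) assumes known mixing operators.

For unknown permutations, the closest result is by Tsakiris (2022). He shows that one generic rank-deficient matrix is determined by its shuffled entries, up to row and column permutations and transposition. This is the noiseless case $N=1$, where his range of ranks is larger than ours. For $N\ge2$, no entry of any component is observed. Yao, Peng and Tsakiris (2021) study permutations within the columns of one matrix. Le Roux et al. (2007) recover a single hidden pixel grid empirically from correlations between pixels. In our random models, distinct entries are uncorrelated.

Our lower bound uses the framework of Schramm and Wein (2022). Their cumulant bound draws on additive Gaussian noise and is void as $\sigma\to0$. We obtain a bound of the same form by showing that a polynomial basis is almost orthonormal, a strategy developed by Carpentier et al. (2025). Cumulants of hidden permutations were also studied by Even, Giraud and Verzelen (2025).

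## 2 Reshuffled Tensor Decomposition

Consider tensors of any shape with $d=n^2$ *positions*. Elements of $[n]^2$ are called *slots*. A reshuffling, or *key*, is a bijection $R$ from slots to positions. The tensor $R(\mathbf A)$ has the entry $A_{ab}$ at position $R(a,b)$, and $R^\star$ is the inverse linear map. Given the keys, the method Reshuffled-TD of Li et al. solves

$$\min\ \sum_{i=1}^N\|\mathbf A_i\|_*\quad\text{s.t.}\quad \mathcal X=\sum_{i=1}^NR_i(\mathbf A_i).\tag{1}$$

Rank and nuclear norm are invariant under the group $\mathsf G$ generated by row permutations, column permutations and transposition. We therefore compare keys by

$$\operatorname{dist}(Q,R)=\min_{g\in\mathsf G}\ n^{-2}\,\#\{(a,b):Q(a,b)\ne R(g(a,b))\},$$

and call them *equivalent* if the distance is zero. Throughout, $n\ge4$, and $c,C$ denote positive constants that may change from line to line.

## 3 Blind Reshuffled Tensor Decomposition

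### Formulation

The keys $R_1,\dots,R_N$ are unknown. We observe $T$ tensors

$$\mathcal X^t=\sum_{i=1}^NR_i(\mathbf A_i^t)+\sigma\mathcal Z^t,\qquad t\in[T],\tag{2}$$

which are i.i.d. given the keys. The components and the noise are independent, and $\mathcal Z^t$ has i.i.d. standard Gaussian entries. Put $\tau=N+\sigma^2$.

**Definition 1 (Component models).** A random matrix $\mathbf A$ is *$K$-regular* if it has rank at most $r$, its law is invariant under signed permutations of rows and of columns, $\mathbb EA_{11}^2\ge1$, and $\mathbb EA_{11}^8\le K$. In the *sign model* and the *Gaussian model*, $\mathbf A=\mathbf U\mathbf V^\top/\sqrt r$, where the $n\times r$ factors have i.i.d. uniform sign or standard Gaussian entries.

Both models are $K$-regular with an absolute $K$. So is $n\mathbf U\mathbf V^\top/\sqrt r$ with independent Haar semi-orthonormal factors.

**Definition 2 (Lines, rectangles and overlap).** A *line* of a key is the image of a row or a column. A *rectangle* of a key is the image of a $2\times2$ submatrix. Unless another key is named, lines are those of $R_1,\dots,R_N$, and the rectangles of these keys are called *true*. Two positions are *collinear* if a line contains both. The *overlap* $\omega\ge1$ is the largest intersection of two of the $2Nn$ lines.

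Our positive results assume that

$$n\ \ge\ C_0\,\tau^2r\,\omega^2\log^2n\tag{3}$$

for a sufficiently large constant $C_0$.

**Proposition 1.** *If $N\le n$, independent uniformly random keys have $\omega\le6\log n$ with probability at least $1-2n^{-2}$.*

**Remark 1:** For random keys and $\sigma=0$, condition (3) reads $n\gtrsim N^2r\log^4n$. Up to logarithms, this is the size requirement that Li et al. state for known keys.

### Algorithm

Low rank forces the product of the four entries of a rectangle to have positive mean. Algorithm 1 detects the rectangles and assembles the keys from them. It needs neither $N$ nor $\sigma$.

> **Algorithm 1: Blind Reshuffled-TD**
>
> **Input:** $\mathcal X^1,\dots,\mathcal X^T$ and the rank bound $r$.
>
> **Step 1.** Form $\lceil100\log n\rceil$ equal batches. For each set $S$ of four positions, average $\prod_{p\in S}\mathcal X_p^t$ over each batch. Declare $S$ a rectangle if the median of these averages exceeds $1/(4r)$.
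>
> **Step 2.** Declare two positions collinear if they are equal or lie together in at least $n-1$ rectangles.
>
> **Step 3.** For each collinear pair $p\ne q$, let $W$ be the set of positions collinear with both. Keep the members of $W$ that are collinear with at least $n$ members of $W$. If they form a set of $n$ pairwise collinear positions, declare it a line.
>
> **Step 4.** Group two lines together if at least $\binom n2$ rectangles have two or more positions on each. In each group, take one line and all lines disjoint from it as rows, and the rest as columns.
>
> **Output:** one key per group.

**Theorem 1 (Exact recovery in polynomial time).** *Let the components be $K$-regular, and let (3) hold with $C_0=C_0(K)$. If $T\ge C(K)\,\tau^4r^2\log n$, then with probability at least $1-n^{-2}$, Algorithm 1 returns exactly $R_1,\dots,R_N$, up to order and equivalence. It runs in time polynomial in $n$ and $T$.*

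Program (1) gives the same tensors $R_i(\mathbf A_i)$ under equivalent keys. Hence every exact-recovery guarantee for known keys carries over to the learned ones. All proofs are in the supplementary material.

## 4 Limits of Recovery without Keys

**Problem 1.** *How many observations determine the keys, and how many does an efficient method need?*

We begin with one noiseless observation.

**Theorem 2 (Identifiability from one tensor).** *Let $\sigma=0$, and let (3) hold with an absolute $C_0$. For Lebesgue-almost all $\mathbf U_i,\mathbf V_i\in\mathbb R^{n\times r}$, the matrices $\mathbf A_i=\mathbf U_i\mathbf V_i^\top$ have the following property. If*

$$\sum_{i=1}^NR_i(\mathbf A_i)=\sum_{i=1}^NR_i'(\mathbf A_i')$$

*for arbitrary keys $R_i'$ and matrices $\mathbf A_i'$ of rank at most $r$, then after renumbering, $R_i'$ is equivalent to $R_i$ and $R_i'(\mathbf A_i')=R_i(\mathbf A_i)$ for all $i$.*

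The proof passes to tangent spaces, as in Terracini's lemma, and reads the keys from the sparse tangent vectors. Identifying hidden structure through sparse vectors is an idea from dictionary learning (Spielman, Wang and Wright 2012).

With noise or discrete factors, one tensor carries only finitely much information. The next theorem determines how many are needed.

**Theorem 3 (Statistical sample complexity).**

*(a) Fix $0<\delta\le1/10$. In the sign or Gaussian model, let (3) hold with $C_0=C_0(\delta)$, and let $T\ge C(\delta)\,\tau\log n$. There is an estimator such that, with probability at least $1-n^{-2}$ and after renumbering, $\operatorname{dist}(\hat R_i,R_i)\le\delta$ for all $i$.*

*(b) In the sign model with independent uniform keys, let $n\ge\max(N,C)$. Any estimator that, after renumbering, achieves $\max_i\operatorname{dist}(\hat R_i,R_i)\le1/2$ with probability at least $1/2$ needs*

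$$T\ \ge\ \frac{c\,N\log n}{\log\big(1+\min\{N/\sigma^2,\ Nr\}\big)}.$$

The estimator in (a) takes exponential time, and it needs far fewer samples than Algorithm 1. Low-degree polynomials cannot close this gap.

**Theorem 4 (Low-degree lower bound).** *There is an absolute constant $C$ with the following property. Consider the sign model with independent uniform keys, $N\le n$, and any $\sigma\ge0$. Fix two distinct positions, and let $x$ be the number of keys having a line through both. If $D\ge1$, $8D^2\le n$ and*

$$T\le\tau^4r^2/(2D)^C,$$

*then every polynomial $f$ of degree at most $D$ in the observations satisfies*

$$\mathbb E(f-x)^2\ge(1-N/n)\operatorname{Var}(x).$$

Thus $f$ does essentially no better than a constant. Combining these results gives the following summary.

**Corollary 1.** *In the sign model with independent uniform keys, let $n\ge C\tau^2r\log^4n$. The number of samples needed to find all keys within distance $1/10$, with probability $1/2$, lies between $c\tau$ and $C\tau\log n$. It is $\Theta(\tau\log n)$ when $\sigma^2\ge N$. Polynomial time suffices with $C\tau^4r^2\log n$ samples. Polynomials of degree $\lceil\log^2n\rceil$ fail, in the sense of Theorem 4, with $\tau^4r^2/\log^Cn$ samples.*

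**Remark 2:** Theorem 4 is unconditional for polynomials. For other algorithms it is only evidence, and it should be read as evidence about noise-tolerant ones. For example, if $N=1$ and $\sigma=0$, the integers $(r-\sqrt r\mathcal X_p)/2$ have an even sum on every rectangle. This parity test is fast, but noise of constant size destroys it when $r$ is large.

## 5 Consequences for Image Steganography

Li et al. add $\lambda\sum_iR_i(\mathbf A_i)$ to a cover image, with a small strength $\lambda$. Idealize the cover as Gaussian white noise of unit variance, and the secrets by the sign model. This is (2) with $\sigma=1/\lambda$.

Suppose $\lambda^2\le1/N$ and Corollary 1 applies. Then order $\lambda^{-2}\log n$ containers sharing a key reveal most of it to an unbounded observer. An efficient observer obtains all of it from order $\lambda^{-8}r^2\log n$ containers, without seeing any cover or secret. We make no claim about natural images.

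## 6 Conclusion

Reshufflings can be learned from mixtures alone. Up to logarithms, the statistical cost is linear in the number of components and independent of the rank. The cost for low-degree methods is at least quartic in the number of components and quadratic in the rank, and an efficient algorithm attains this rate. Two questions remain open here: exact recovery with $O(\tau\log n)$ samples, and blind recovery when $n$ is only of order $Nr$.

---

# Supplementary Material

We use five standard facts. In (F1)–(F3), the random inputs are i.i.d. uniform signs or standard Gaussians.

- **(F1)** (Tropp 2012.) For fixed $m\times m$ matrices $B_k$, $\mathbb P(\|\sum_k\xi_kB_k\|\ge u)\le2me^{-u^2/(2v)}$, where $v=\max(\|\sum B_kB_k^\top\|,\|\sum B_k^\top B_k\|)$.
- **(F2)** (Vershynin 2018, Theorem 4.6.1.) With probability at least $1-2e^{-u^2}$, a random $m\times r$ matrix $\mathbf V$ satisfies $|\,\|\mathbf Vz\|-\sqrt m\,|\le C(\sqrt r+u)$ for all unit vectors $z$.
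- **(F3)** (Gaussian and Talagrand concentration; Ledoux 2001.) If $h$ is convex and $b$-Lipschitz, then $\mathbb Ee^{u(h(\xi)-\mathbb Eh(\xi))}\le e^{Cu^2b^2}$ for all real $u$.
- **(F4)** (Brillinger 1969.) Joint cumulants satisfy $\kappa(Y_1,\dots,Y_s)=\sum_{\mathcal B}\kappa\big(\kappa(Y_h,h\in B\mid R):B\in\mathcal B\big)$, where $\mathcal B$ ranges over partitions of $[s]$.
- **(F5)** (van den Dries 1998.) If a coordinate projection of a semialgebraic set has positive measure, the projection has a $C^1$ section over some nonempty open set.

Inequalities such as $N^2\omega\le\varepsilon n$, for a fixed $\varepsilon>0$, follow from (3) and are used without comment.

## A. Geometry of the Keys

**Proof of Proposition 1.** A line of a random key contains $k$ given positions with probability at most $n^{-k}$. So two lines of different keys share at least $k$ positions with probability at most $1/k!$. For $k=\lceil6\log n\rceil$ this is at most $n^{-6}$, and there are fewer than $2n^4$ pairs of lines. ∎

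For distinct lines, let $\nu(L,L')$ count the true rectangles with at least two positions on each.

**Lemma 1.**

*(a) Two distinct positions lie in at least $n-1$ true rectangles if they are collinear, and in at most $N$ otherwise.*

*(b) If $L,L'$ belong to the same key, then $\nu(L,L')\ge\binom n2$. Otherwise $\nu(L,L')\le9Nn\omega^2$.*

*(c) Let $0<\eta\le1$, $n\ge13N^2\omega/\eta^3$ and $|S|\le2n$. Call a line $L$ heavy if $|L\cap S|\ge\eta n/N$. Then the sum of $|L\cap L'|$ over unordered pairs of heavy lines is at most $13N^2\omega/\eta^2$.*

*Proof.* Part (a) and the first claim of (b) are direct counts.

For the second claim, fix a key $R_k$ and view positions as edges of the complete bipartite graph on its rows and columns. Its rectangles are the 4-cycles. A line of another key is a graph with $n$ edges and maximum degree at most $\omega$.

Suppose neither line belongs to $R_k$. A cycle with three edges in $L\cup L'$ is determined by a 3-edge path there, and there are at most $2n(2\omega)^2$ such paths. Any other cycle that we count has two edges in $L\cap L'$, which gives at most $\omega^2n$ more.

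Suppose instead that $L$ is the star of a vertex $w$, so each counted cycle passes through $w$. Consider two of its edges in $L'$. If they are disjoint, they determine the cycle and one contains $w$, giving at most $\omega n$ cycles. If they are adjacent and avoid $w$, there are again at most $\omega n$. If they form a path containing $w$, there are at most $2\omega^2n$. Summing over $k$ proves (b).

For (c), any $k=\lceil4N/\eta\rceil\le5N/\eta$ heavy lines would cover at least $4n-k^2\omega/2>2n$ positions of $S$. So there are fewer than $k$, and the sum is at most $k^2\omega/2$. ∎

For an arbitrary key $Q$, let $\rho(Q)$ be the fraction of its rectangles that are true.

**Lemma 2 (Rigidity).** *Let (3) hold with $C_0\ge C/\eta^3$. If $\rho(Q)\ge1-\eta$, then $\operatorname{dist}(Q,R_i)\le250\eta$ for some $i$.*

*Proof.* We may assume $\eta<1/250$. For a line $\Lambda$ of $Q$, let $\beta_\Lambda$ be the fraction of non-collinear pairs in $\Lambda\times\Lambda$. Choose a random rectangle of $Q$ and a random side of it. Given a non-collinear side, Lemma 1(a) shows that the rectangle is true with probability at most $N/(n-1)\le1/2$. Hence the average of $\beta_\Lambda$ is at most $2\eta$.

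Let $\phi(\Lambda)$ be a line with the largest intersection with $\Lambda$. Apply Lemma 1(c) with $S=\Lambda$. Lines that are not heavy cover at most $2\eta n^2$ ordered pairs in $\Lambda$. The heavy ones satisfy $\sum|L\cap\Lambda|\le(1+\eta)n$. Therefore

$$(1-\beta_\Lambda)n^2\le2\eta n^2+|\phi(\Lambda)\cap\Lambda|\,(1+\eta)n,$$

which gives $|\Lambda\setminus\phi(\Lambda)|\le(\beta_\Lambda+3\eta)n$.

Write $L_a$ and $L_b'$ for the images under $\phi$ of row $a$ and column $b$ of $Q$. Call a slot *good* if $Q(a,b)\in L_a\cap L_b'$. At most a fraction $10\eta$ of slots are not good. Call a rectangle of $Q$ good if it is true and has four good slots. At most a fraction $41\eta$ are not good. Call a slot *sound* if at least two thirds of the rectangles through it are good. By Markov's inequality, at most a fraction $123\eta$ of slots are not sound.

At a sound slot $(a,b)$, the line $L_a$ contains at least $1+\frac23(n-1)$ positions of row $a$, and likewise for $L_b'$. So $L_a\ne L_b'$, since a line has only $n$ positions. Also $\nu(L_a,L_b')\ge\frac23(n-1)^2$. By Lemma 1(b), the two lines belong to one key, and they cross at $Q(a,b)$.

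Choose a row $a_0$ whose sound slots occupy a set $J$ of at least $(1-123\eta)n$ columns. After a transposition, $L_{a_0}$ is a row of some $R_i$. Then $L_b'$ is a column of $R_i$ for all $b\in J$. For each sound $(a,b)$ with $b\in J$, it follows that $L_a$ is a row of $R_i$ and $L_a\cap L_b'=\{Q(a,b)\}$.

On these indices the maps $a\mapsto L_a$ and $b\mapsto L_b'$ are injective, since no line contains more than half of each of two disjoint $n$-sets. Extending them to permutations gives $\operatorname{dist}(Q,R_i)\le246\eta$. ∎

## B. Proof of Theorem 1

**Lemma 3.** *For $K$-regular components, $\mathbb E\mathcal X_p^8\le C(K)\tau^4$. For every set $S$ of four positions,*

$$\mathbb E\prod_{p\in S}\mathcal X_p=\sum_i\theta_i\,\mathbf 1\{S\text{ is a rectangle of }R_i\},\qquad\theta_i\ge\frac1{2r}.$$

*In the sign and Gaussian models, $\theta_i=1/r$.*

*Proof.* The entry $\mathcal X_p$ is a sum of independent symmetric variables, so the moment bound follows from the inequalities of Khintchine and Minkowski.

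Expand the product by assigning each position to a component or to the noise. By sign invariance, a term has mean zero unless the noise receives nothing and each component receives a bipartite graph with all degrees even. A nonempty graph of this kind with at most four edges is a rectangle. This gives the formula, with $\theta_i=\mathbb EA_{11}A_{12}A_{21}A_{22}$ for $\mathbf A=\mathbf A_i$. The rank bound gives

$$\frac{n^4}r\le\frac{\mathbb E\|\mathbf A\|_F^4}r\le\mathbb E\operatorname{tr}(\mathbf A\mathbf A^\top)^2\le n^2(n-1)^2\theta_i+2\sqrt K\,n^3.$$

So $\theta_i\ge1/(2r)$ when $n\ge4\sqrt Kr$. The last claim follows by expanding the factors. ∎

By Lemma 3 and Chebyshev's inequality, each batch average has error less than $1/(4r)$ with probability at least $3/4$. By Hoeffding's inequality, so does each median, with probability at least $1-n^{-12}$. There are fewer than $n^8$ sets $S$, so Step 1 is correct with probability at least $1-n^{-4}$. Given this, Steps 2 and 4 are correct by Lemma 1, provided Step 3 is.

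For Step 3, note that a position outside a line $L$ is collinear with at most $2N\omega$ positions of $L$. Any $n$ pairwise collinear positions are covered by the $2N$ lines through one of them. One of these lines contains at least $n/(2N)>2N\omega$ of the positions, hence all of them. So Step 3 outputs only lines.

Conversely, take a line $L$ and $p\in L$. Since $2N\omega<n$, there is $q\in L\setminus\{p\}$ such that no other line contains both $p$ and $q$. Then $|W\setminus L|\le4N^2\omega$. Each member of $W\setminus L$ is collinear with at most $2N\omega+4N^2\omega<n$ members of $W$. So this pair outputs $L$. ∎

## C. Proof of Theorem 2

Define linear maps on $\mathbb R^{n\times r}$ by $M_i\mathbf W=R_i(\mathbf U_i\mathbf W^\top)$ and $M_i'\mathbf W=R_i(\mathbf W\mathbf V_i^\top)$.

**Lemma 4.** *For sign or Gaussian factors, the following holds with probability at least $3/4$. All singular values of all factors lie in $[0.99\sqrt n,1.01\sqrt n]$. Moreover, $\|M^\top\tilde M\|\le10^{-3}n/N$ whenever $M\in\{M_i,M_i'\}$, $\tilde M\in\{M_j,M_j'\}$ and $i\ne j$.*

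*Proof.* By (F2) and scalar tail bounds, with probability at least $7/8$ the first claim holds and all rows of all factors have squared norm at most $Cr\log n$. By transposing keys, it suffices to treat $M_i^\top M_j$. Condition on a factor $\mathbf U_j$ with these two properties.

Write $M_i=\sum_{a,k}(\mathbf U_i)_{ak}E_{ak}$, where $E_{ak}$ copies column $k$ of its argument onto row $a$ of $R_i$. Put $B_{ak}=E_{ak}^\top M_j$. Since $\sum E_{ak}E_{ak}^\top=rI$, we have $\|\sum B_{ak}^\top B_{ak}\|\le2rn$.

The matrix $\sum B_{ak}B_{ak}^\top$ is block diagonal in $k$. Each block is a sum of $n$ principal submatrices of $M_jM_j^\top$, one for each row of $R_i$. The $(p,q)$ entry of $M_jM_j^\top$ is an inner product of two rows of $\mathbf U_j$ if $p,q$ share a column of $R_j$, and is zero otherwise. So each submatrix has at most $\omega$ nonzero entries per row, and norm at most $C\omega r\log n$.

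Now apply (F1) with $v\le Cn\omega r\log n$, use (3), and take a union bound. ∎

For a row $L$ of $R_i$, let $\mathbb T_L$ be the column space of $\mathbf V_i$, placed on $L$. For a column $L$, use $\mathbf U_i$. Let $P_L$ be the orthogonal projection onto $\mathbb T_L$. Put

$$\mathbb T_i=\{R_i(\mathbf U_i\mathbf W^\top+\mathbf Z\mathbf V_i^\top):\mathbf W,\mathbf Z\in\mathbb R^{n\times r}\}=\sum_{L\text{ of }R_i}\mathbb T_L,\qquad\mathbb T=\sum_i\mathbb T_i.$$

We have $\dim\mathbb T_i\le r(2n-r)$, with equality exactly when both factors have rank $r$.

**Lemma 5 (Sparse tangent vectors).** *For almost all factors, $\dim\mathbb T=Nr(2n-r)$, and for each set $\Lambda$ of $n$ positions there is a line $L_0$ such that every element of $\mathbb T$ supported on $\Lambda$ lies in $\mathbb T_{L_0}$.*

*Proof.* Fix $\Lambda$. Let $L_0$ be a line with the largest intersection with $\Lambda$, and put $S=\Lambda\cup L_0$. It suffices to show that $\dim\mathbb T=Nr(2n-r)$ and that the restriction of $\mathbb T$ to the complement of $S$ has dimension at least $Nr(2n-r)-r$. Both statements assert that a minor, polynomial in the factors, is nonzero. So it suffices that they hold with positive probability for Gaussian factors.

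*A lower bound.* Work on the event of Lemma 4. Each $\mathcal Y_i\in\mathbb T_i$ can be written with $\mathbf U_i^\top\mathbf Z=0$. Then

$$\|\mathcal Y_i\|_F^2=\|\mathbf U_i\mathbf W^\top\|_F^2+\|\mathbf Z\mathbf V_i^\top\|_F^2\ge0.49\,n\,(\|\mathbf W\|_F+\|\mathbf Z\|_F)^2.$$

By Lemma 4, the sum $\mathcal Y=\sum\mathcal Y_i$ satisfies $\|\mathcal Y\|_F^2\ge0.99\sum\|\mathcal Y_i\|_F^2$. This proves the dimension formula. Splitting the two terms into columns and rows gives $\mathcal Y=\sum_L\mathcal Y_L$ with $\mathcal Y_L\in\mathbb T_L$ and $\sum\|\mathcal Y_L\|_F^2\le\|\mathcal Y\|_F^2/0.99$. Applying Cauchy–Schwarz to $\|\mathcal Y\|_F^2=\sum\langle P_L\mathcal Y,\mathcal Y_L\rangle$ yields

$$\sum_L\|P_L\mathcal Y\|_F^2\ge0.99\|\mathcal Y\|_F^2\qquad(\mathcal Y\in\mathbb T).\tag{4}$$

*An upper bound.* Every line $L\ne L_0$ has $|L\cap S|\le n/2+2\omega\le0.51n$. Use Lemma 1(c) with $\eta=0.01$. Let $S_2$ consist of the positions of $S$ on two or more heavy lines, and let $S_1=S\setminus S_2$. Then

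$$\sum_{L\ni p,\ L\ne L_0}|L\cap S_1|\le0.53n\quad(p\in S_1),\qquad\sum_{L\ni p}|L\cap S_2|\le|S_2|+2N^2\omega\le10^{-3}n\quad(p\in S_2).$$

Apply (F2) to the rows of the relevant factor that are indexed by $L\cap S_h$. With probability at least $3/4$, these submatrices have squared norm at most $1.05|L\cap S_h|+C(r+\log n)$, for all $L$ and $h\in\{1,2\}$. Intersect this event with that of Lemma 4. Every tensor $\mathcal Y$ supported on $S_h$ then satisfies

$$\|P_L\mathcal Y\|_F^2\le\frac{1.1|L\cap S_h|+C(r+\log n)}n\sum_{p\in L}\mathcal Y_p^2.$$

The sum over $L\ne L_0$ is at most $0.6\|\mathcal Y\|_F^2$ for $h=1$, and at most $0.01\|\mathcal Y\|_F^2$ for $h=2$. By the triangle inequality and Cauchy–Schwarz,

$$\sum_{L\ne L_0}\|P_L\mathcal Y\|_F^2\le0.61\|\mathcal Y\|_F^2\qquad(\operatorname{supp}\mathcal Y\subseteq S).\tag{5}$$

If $\mathcal Y\in\mathbb T$ is supported on $S$, apply (4) and (5) to $\mathcal Y-P_{L_0}\mathcal Y$. They force it to vanish. So the restriction has kernel $\mathbb T_{L_0}$, of dimension $r$. ∎

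**Proof of Theorem 2.** There are finitely many tuples $(R_i')$, so fix one. Suppose the conclusion fails for it on a set of positive measure. By (F5), factors $\mathbf U_i',\mathbf V_i'$ of a violating decomposition can be chosen as $C^1$ functions of $(\mathbf U_i,\mathbf V_i)_i$ on an open set. Choose a point of this set where Lemma 5 holds, no unprimed factor has a zero row, and the following holds:

> (G) A coordinate permutation maps the column space of one unprimed factor onto that of an unprimed factor only if the two factors are the same and the permutation is the identity.

Since $1\le r<n$, these conditions exclude only a null set.

Differentiating the identity between the two decompositions gives $\mathbb T\subseteq\mathbb T'$, where primes denote the spaces built from the primed keys and factors. By dimension, $\mathbb T=\mathbb T'$, both sums $\sum\mathbb T_i$ and $\sum\mathbb T_i'$ are direct, and all primed factors have rank $r$.

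Each line $\Lambda$ of a key $R_k'$ therefore supports an $r$-dimensional space $\mathbb T_\Lambda'\subseteq\mathbb T$. By Lemma 5, this space equals some $\mathbb T_{L_0}$. The support of $\mathbb T_{L_0}$ is all of $L_0$, so $\Lambda=L_0$.

For two rows $a,a'$ of $R_k'$, the bijection $R_k'(a,b)\mapsto R_k'(a',b)$ maps one of these spaces onto the other. By (G), the two rows are parallel lines of one key $R_j$, and the bijection follows the crossing lines of $R_j$. Hence $R_k'$ is equivalent to $R_j$ and $\mathbb T_k'=\mathbb T_j$. Since the sums are direct, $k\mapsto j$ is a bijection and $R_k'(\mathbf A_k')=R_j(\mathbf A_j)$. This contradicts the choice of a violating decomposition. ∎

## D. Proof of Theorem 3

A union bound over all $d!$ keys is too costly, because a component has only $2nr$ random parameters per sample. We first reduce to a list whose logarithmic size is of that order per sample. We then test the list on fresh samples.

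**The list.** Use the first $T_1=\lceil C\tau\log n\rceil$ samples. For each sequence of sign matrices $\mathbf S^t,\tilde{\mathbf S}^t\in\{\pm1\}^{n\times r}$, put $\mathbf B^t=\mathbf S^t(\tilde{\mathbf S}^t)^\top/\sqrt r$. Match slot $(a,b)$ with position $p$ when

$$T_1^{-1}\sum_{t\le T_1}\mathcal X_p^tB_{ab}^t\ge1/4.$$

If this relation is a bijection, put it in the list $\mathcal L$. Then $|\mathcal L|\le2^{2nrT_1}$.

Take $\mathbf S^t,\tilde{\mathbf S}^t$ to be the entrywise signs of the factors of $\mathbf A_i^t$. The mean of $\mathcal X_pB_{ab}$ is at least $2/\pi$ if $p=R_i(a,b)$, and zero otherwise. For $q\ge2$, the inequalities of Bernstein and Khintchine give

$$\|\mathcal X_p\|_{L^q}\le C(\sqrt{\tau q}+q/\sqrt r),\qquad\|B_{ab}\|_{L^q}\le C\min(\sqrt q,\sqrt r).$$

So the product is subexponential with norm at most $C\sqrt\tau$. Its average deviates by $1/4$ or more with probability at most $2e^{-cT_1/\tau}$. Hence $\mathcal L$ contains every $R_i$ with probability at least $1-n^{-3}$.

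**The score.** Put $\eta=\delta/3250$. Let $F(\mathbf Y)$ be the sum of the $r$ largest singular values of $\mathbf Y$, divided by $n\sqrt r$. This function is convex and $1/n$-Lipschitz in the Frobenius norm. By Hölder's inequality, $F(\mathbf Y)^4\le rn^{-4}\operatorname{tr}(\mathbf Y\mathbf Y^\top)^2$. For a fixed key $Q$, write $F_Q=F(Q^\star\mathcal X)$.

Two true keys share at most $2\omega n^3$ rectangles. Indeed, a shared rectangle contains a pair of positions collinear in both keys, and there are at most $2\omega n^2$ such pairs. So the rectangles of $Q$, each counted once for every true key that has it, number at most $\rho(Q)n^4/4+N^2\omega n^3$. The trace contains each rectangle four times, together with at most $2n^3$ degenerate terms. Lemma 3 gives

$$(\mathbb EF_Q)^4\le\rho(Q)+\frac{4N^2\omega+C\tau^2r}n\le\rho(Q)+\eta.\tag{6}$$

For a true key, Jensen's inequality gives $\mathbb EF_{R_i}\ge\mathbb E\|\mathbf A_i\|_*/(n\sqrt r)$. Hölder's inequality gives

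$$n^2=\mathbb E\|\mathbf A_i\|_F^2\le(\mathbb E\|\mathbf A_i\|_*)^{2/3}\,(n^4/r+Cn^3)^{1/3}.$$

Therefore

$$\mathbb EF_{R_i}\ge(1+Cr/n)^{-1/2}\ge1-\eta.\tag{7}$$

**Concentration.** Let $\mathbf U,\mathbf V$ collect the factors of one sample. Put $M=[M_1\cdots M_N]$ and $M'=[M_1'\cdots M_N']$. By Lemma 4, $\|M\|\le\sqrt{2n}$ with probability at least $3/4$. The norm $\|M\|$ is convex and 1-Lipschitz in $\mathbf U$. By (F3), $\mathbb E\|M\|\le2\sqrt n$, and the event $\mathcal G=\{\|M\|\le3\sqrt n\}$ fails with probability at most $e^{-cn}$. Likewise $\mathbb E\|M'\|\le2\sqrt n$.

On $\mathcal G$, the deviation $F_Q-\mathbb EF_Q$ equals

$$\Delta=\big(F_Q-\mathbb E[F_Q|\mathbf U,\mathbf V]\big)+\mathbf 1_{\mathcal G}\big(\mathbb E[F_Q|\mathbf U,\mathbf V]-\mathbb E[F_Q|\mathbf U]\big)+\big(\mathbb E[F_Q|\mathbf U]-\mathbb EF_Q\big).$$

The three terms are centered convex functions of $\mathcal Z$, $\mathbf V$ and $\mathbf U$ respectively. Their Lipschitz constants are at most $\sigma/n$, $3/\sqrt{nr}$ and $2/\sqrt{nr}$. Since $\sigma^2r\le n$, three applications of (F3) give $\mathbb Ee^{u\Delta}\le e^{Cu^2/(nr)}$.

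Average $F_Q$ over $T_2=\lceil C\eta^{-2}T_1\rceil\le n$ fresh samples. The events $\mathcal G$ do not depend on $Q$. So all averages for $Q\in\mathcal L$ are within $\eta$ of their means, except with probability

$$T_2e^{-cn}+2^{2nrT_1+1}e^{-c\eta^2nrT_2}\le n^{-3}.$$

**The estimator.** Keep the keys in $\mathcal L$ whose average is at least $1-2\eta$. By (7), every $R_i$ is kept. By (6), every kept key has $\rho(Q)\ge1-13\eta$, so by Lemma 2 it is within $\delta$ of a true key. Distinct true keys are at distance at least $1-\omega/n\ge0.9$. The kept keys thus form $N$ clusters of diameter at most $0.2$, at mutual distance at least $0.7$. Output one key from each cluster. This proves (a).

**The lower bound.** Up to renumbering, at most $N!\,(2\,n!^2\,2^d\,d^{d/2})^N$ of the $(d!)^N$ key tuples lie within $1/2$ of a given estimate. For large $n$, Fano's inequality therefore requires mutual information $I\ge cNd\log n$ between keys and data. The Gaussian channel bound gives $I\le\frac12dT\log(1+N/\sigma^2)$. Each noiseless entry takes at most $Nr+1$ values, so also $I\le dT\log(1+Nr)$. This proves (b). ∎

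## E. Proof of Theorem 4

### A cumulant criterion

**Lemma 6.** *Let $x$ be a bounded random variable. Let $Y$ be a centered random vector with identity covariance and finite exponential moments. Define*

$$\mathcal K_s=\big(\kappa(Y_{e_1},\dots,Y_{e_s})\big)_{e_1,\dots,e_s},\qquad k_s=\big(\kappa(x,Y_{e_1},\dots,Y_{e_s})\big)_{e_1,\dots,e_s}.$$

*Suppose that for $3\le s\le2D$, every unfolding of $\mathcal K_s$ with at least one index on each side has operator norm at most $(4D^3)^{-s}$. Then every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E(f(Y)-x)^2\ge\operatorname{Var}(x)-2\sum_{s=1}^D\|k_s\|_F^2/s!.$$

*Proof.* Let $\psi(z)=\log\mathbb Ee^{\langle z,Y\rangle}$. Define the Wick products $H_s$ by $e^{\langle z,Y\rangle-\psi(z)}=\sum_s\langle z^{\otimes s},H_s\rangle/s!$. Since $H_s$ has leading term $Y^{\otimes s}$, we can write $f=f_0+\sum_{s=1}^D\langle f_s,H_s\rangle/\sqrt{s!}$ with symmetric tensors $f_s$.

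The generating function gives $\mathbb EH_s=0$ and $\mathbb E\,xH_s=k_s$ for $s\ge1$. Expanding $e^{\psi(z+z')-\psi(z)-\psi(z')}$ gives the classical diagram formula: $\mathbb E\,H_s\otimes H_{s'}$ is the sum of $\bigotimes_B\mathcal K_{|B|}$ over the partitions of $[s]\sqcup[s']$ whose blocks $B$ all meet both sides.

The pairings contribute $\sum_{s\ge1}\|f_s\|_F^2$ to $\operatorname{Var}f$. Any other partition has $q$ pairs and $w=s+s'-2q\ge3$ elements in larger blocks. For given $s,s',w$, the number of these partitions is at most $D^w\,q!\,w^w\le(2D^2)^w\sqrt{s!s'!}$. Each defines an operator of norm at most $(4D^3)^{-w}$. Their total contribution is at most

$$\sum_{w\ge3}(2D)^{-w}\Big(\sum_{s\ge1}\|f_s\|_F\Big)^2\le\frac12\sum_{s\ge1}\|f_s\|_F^2$$

in absolute value. Hence $\operatorname{Var}f\ge\frac12\sum_{s\ge1}\|f_s\|_F^2$. By Cauchy–Schwarz,

$$\operatorname{Cov}(x,f)^2\le2\operatorname{Var}(f)\sum_{s=1}^D\|k_s\|_F^2/s!.$$

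Expanding $\operatorname{Var}(f-x)$ and completing the square proves the claim. ∎

We apply this to $Y_{(t,p)}=\mathcal X_p^t/\sqrt\tau$, which is centered with identity covariance. Let $s\le2D$, so that $2s^2\le n$. Below, $\lesssim$ hides a factor $s^{Cs}$ with $C$ absolute.

Put $\zeta=T/(\tau^4r^2)\le1$ and $w_b=r(r\tau)^{-b/2}$. Since $(r\tau)^{-4}\le\zeta$ and $N\le\tau$, for $b\ge4$ we have

$$Tw_b^2=\zeta(r\tau)^{4-b}\le\zeta^{b/4},\qquad N^2w_b^2\le(r\tau)^{2-b}\le\zeta^{b/8}.\tag{8}$$

### Reduction to one key

Write $x=\sum x_i$, where $x_i$ is the indicator for key $R_i$, and write $e_h=(t_h,p_h)$. Let $(a(p),b(p))$ be the slot of $p$ under $R_1$. With independent uniform signs $u_a,v_b$, define for $B\subseteq[s]$

$$\Phi_B=\kappa\big(u_{a(p_h)}v_{b(p_h)},\ h\in B\ \big|\ R_1\big).$$

Cumulants add over independent summands, both the $N$ components and the $r$ rank-one terms within each. By (F4), for $s\ge3$,

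$$\mathcal K_s(e_1,\dots,e_s)=N\sum_{\mathcal B}\ \Big(\prod_{B\in\mathcal B}w_{|B|}\,\mathbf 1\{t_h\text{ is constant on }B\}\Big)\ \kappa(\Phi_B:B\in\mathcal B).\tag{9}$$

The same formula gives $k_s$ for $s\ge1$, with $x_1$ as an extra argument of the last cumulant.

The moment expansion of a cumulant gives $|\Phi_B|\le|B|^{|B|}$. By symmetry, $\Phi_B=0$ for odd $|B|$. If $B$ involves only one position, then $\Phi_B$ is constant, and the last cumulant vanishes unless $\Phi_B$ is its only argument.

Call $B$ *proper* if it involves at least two positions. View their slots as edges of a bipartite graph. Then $\Phi_B=0$ unless this graph is connected and contains a cycle. Indeed, the variables $u_av_b$ are independent across connected components, and also across the edges of a tree. In particular, we need only consider proper blocks of size at least four.

**Lemma 7.** *Suppose the blocks of $\mathcal B$ are proper and involve $m$ positions in total. Then the last cumulant in (9), with or without $x_1$, is $\lesssim n^{-m}$ in absolute value. If its arguments split into two nonempty families involving disjoint sets of positions, it is $\lesssim n^{-m}/d$.*

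*Proof.* Take a subfamily of blocks involving $m'$ positions. If $\prod\Phi_B\ne0$, each connected component of the graph formed by these positions contains a cycle, so the graph has at most $m'$ vertices. There are at most $(m')^{2m'}$ patterns of equal rows and columns, each with at most $n^{m'}$ labelings. There are at least $(d/2)^{m'}$ injections in total. Hence

$$\mathbb E\prod|\Phi_B|\le s^{\sum|B|}(2s^2/n)^{m'}.\tag{10}$$

This remains true with a factor $x_1$. Each term in the moment expansion of the cumulant is a product of such moments, with $\sum m'\ge m$. This proves the first claim.

Next, let $F$ and $G$ be functions of the slots of two disjoint sets of at most $s$ positions each. Suppose both are invariant under relabeling rows and columns. We claim that

$$|\mathbb EFG-\mathbb EF\,\mathbb EG|\le\frac{4s^2}d\,\mathbb E|F|\,\mathbb E|G|.\tag{11}$$

Draw the two injections into the slots independently. The true law is obtained by conditioning on their images being disjoint. Translate the second injection by a uniform element of $(\mathbb Z/n)^2$, which changes neither its law nor $G$. Given everything but the translation, a collision has probability at most $s^2/d\le1/2$. So collisions contribute at most $(s^2/d)\,\mathbb E|F|\,\mathbb E|G|$ to the mean of $FG$. Dividing by the probability of no collision gives (11).

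In the moment expansion, replace each moment $\mathbb EFG$ by $\mathbb EF\,\mathbb EG$, where $F$ and $G$ collect the arguments from the two families. The result is a joint cumulant of two independent families, so it is zero. By (10), (11) and telescoping, the replacement changes the value by $\lesssim n^{-m}/d$. ∎

### The unfoldings

Split (9) into $\lesssim1$ pieces, according to $\mathcal B$ and the pattern of equalities among $p_1,\dots,p_s$. Positions are exchangeable, so each piece is a constant times a zero-one tensor.

Suppose a piece has $\ell$ blocks and $m$ distinct positions. For a given unfolding, let $\ell_0$ blocks and $m_0$ positions occur on both sides. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. For our zero-one matrix, this product is at most $T^{\ell-\ell_0}d^{m-m_0}$.

A nonzero piece with an improper block has $\ell=m=\ell_0=m_0=1$ and $s\ge4$. Its squared norm is $\lesssim N^2w_s^2\le\zeta^{s/8}$. For every other piece, Lemma 7 shows that the squared norm is

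$$\lesssim\ N^2\,d^{-m_0}\,T^{\ell-\ell_0}\prod_Bw_{|B|}^2.$$

There are three cases.

- If $\ell_0\ge1$, use the second bound of (8) on one block that meets both sides, and the first bound on the others.
- If $m_0\ge1$, use $N^2\le d$ and the first bound of (8).
- If $\ell_0=m_0=0$, the second part of Lemma 7 supplies a further factor $d^{-2}$, which absorbs $N^2$.

In each case the squared norm is $\lesssim\zeta^{s/8}$. So every unfolding of $\mathcal K_s$ has norm at most $((2D)^C\zeta^{1/16})^s$. The hypothesis of Lemma 6 holds once the constant in Theorem 4 is large enough.

### The correlation with $x$

Every partition contributing to $k_s$ has only proper blocks of size at least four, so $k_s=0$ for $s<4$. For $s\ge4$, split $k_s$ as before, also recording equalities with the two positions that define $x$.

Suppose $m_*\in\{0,1,2\}$ of these two positions occur among the $m$ positions of a piece. The piece then has at most $T^\ell d^{m-m_*}$ nonzero entries. Use the first part of Lemma 7 if $m_*\ge1$, and the second if $m_*=0$. In both cases, (8) shows that the squared Frobenius norm is $\lesssim N^2\zeta^{s/4}/d$. Therefore

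$$2\sum_{s=1}^D\frac{\|k_s\|_F^2}{s!}\le\frac{2N^2}{n^2}\sum_{s\ge4}\big((2D)^C\zeta^{1/4}\big)^s\le\frac{N^2}{n^2}.$$

Finally, $x$ is binomial with parameters $N$ and $2/(n+1)$. Since $n\ge8$, its variance is at least $N/n$. Lemma 6 now gives

$$\mathbb E(f-x)^2\ge\operatorname{Var}(x)-N^2/n^2\ge(1-N/n)\operatorname{Var}(x).\qquad∎$$
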